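# Dimension-Free Error Control at a Spectral Stability Boundary by Random Complex Discs

Claude

*Autonomous unpublished manuscript*

### Abstract

An estimated feedback operator is usually certified stable by checking every point of a confidence region for its inputs. This paper shows that a fixed number of random complex discs can replace the region. If the inputs have Gaussian estimation error and the operator is rational in them, a three-way regime decision based on $B$ discs is wrong with probability at most $1/(B+1)$, for every dimension, covariance, and Jordan structure. The constant is sharp. The underlying test is valid for every pseudoconvex set, and for any other open set it fails under some polynomial parametrization. The discs also give margin and capacity bounds, computable in polynomial time when the defining polynomials have bounded degree. In fixed dimension, the guarantees hold asymptotically under a uniform central limit theorem with consistently estimated nonsingular covariance, which permits dependent data and weak instruments. In the Gaussian cross-impact model with well-conditioned inputs, a uniformly separated active root, and $p=o(T)$ assets, a uniformly valid interval comes within any prescribed factor of the delta-method length. Wald projection is longer there by a factor of order at least $\min(p,\sqrt T)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no valid polynomial-time rule resolves every case that projection resolves.

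**Keywords:** spectral inference; nonregularity; pseudoconvexity; Monte Carlo tests; weak instruments; capacity control

**JEL classification:** C12; C15; C32; G11

## 1. Introduction

A feedback system changes regime when an eigenvalue crosses a line. When the operator is estimated, the position of that eigenvalue is a difficult statistical target. It is not differentiable at ties and not Lipschitz at defective roots, so neither the delta method nor the ordinary bootstrap is reliable uniformly.

Rodríguez Domínguez (2026) treats this problem for an operator built from conditional risk, cross-impact, and capacity. Projecting a joint Wald region through the spectrum gives a uniformly valid classifier and a capacity limit. Three costs remain. The radius of the region grows linearly with the number of assets, and even with two assets the reported coverage is 99.992 per cent at a nominal 95 per cent. Sharp numerical certification is available only for two assets. Weak instruments are excluded.

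The first two costs arise from asking a set to contain the true parameter. This paper drops that requirement. It adds one imaginary Gaussian draw to the estimate and passes $B$ random complex discs through the resulting point. With two or more nondegenerate inputs, the discs almost surely miss the truth. Nevertheless, the probability that they all lie in a wrong regime is at most $1/(B+1)$. Nineteen discs give a 95 per cent certificate in any dimension.

The reason is geometric. A spectral regime is not convex, but its complex extension is pseudoconvex. Pseudoconvexity limits how far Gaussian noise can carry a point into a wrong regime. It also forces a random disc to find a nearby boundary with a definite probability. Both inequalities are sharp for a complex hyperplane, so they combine without loss.

Section 2 reviews related work. Section 3 states the test, the resulting decisions, and their precision. Section 4 treats computation and its limits, and Section 5 concludes. The appendices contain the proofs.

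## 2. Related literature and positioning

Existing improvements on projection use structure that a general spectral boundary lacks. Fang and Santos (2019) require directional differentiability, which fails at defective roots. Kaido, Molinari and Stoye (2019) calibrate projection by linearizing smooth constraints. The critical values of Andrews and Mikusheva (2016) depend on curvature, which is unbounded near collisions. Guggenberger et al. (2012) remove nuisance degrees of freedom from an instrumental-variables test under homoskedasticity.

Two recent papers address estimated spectra directly. Wormell (2026) gives a pointwise asymptotic test for an eigenvalue of geometric multiplicity one. Her eigenvalue-counting theorem uses population quantities, and its data-based counterpart is argued heuristically. Costa et al. (2026) study the precision of an estimated stability margin through a quadratic likelihood approximation, with closed forms for symmetric systems. Theorem 2 below gives a data-based eigenvalue count with finite-sample error control and no multiplicity condition.

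The closest mathematical antecedent is Klartag (2017). When the excluded set is the zero set of an entire function, Lemma A1 is his Gaussian tube inequality in codimension one. Regime decisions need all pseudoconvex sets, and the proof here uses Oka's distance theorem in place of stochastic localization. Lemma A2 rests on Pólya's area inequality. Vesentini's subharmonicity theorem connects both to spectra.

Several statistical devices are also borrowed. Stefanski (1989) uses imaginary noise to estimate entire functions of a normal mean without bias. The level $1/(B+1)$ is familiar from Monte Carlo tests (Dwass, 1957), although those tests simulate under the null and the present one does not. Section 3.4 uses Gaussian randomized splitting (Rasines and Young, 2023). Random perturbations have long served as an informal picture of pseudospectra (Trefethen and Embree, 2005).

## 3. Model, disc inference, and capacity decisions

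### 3.1 Boundary and random discs

Let $A_0$ and $A_1$ be $p\times p$ matrices of real polynomials in a primitive vector $\vartheta\in\mathbb R^n$. On $D=\{z\in\mathbb C^n:\det A_0(z)\ne0\}$ define

$$
A(z)=A_0(z)^{-1}A_1(z),\qquad m(z)=\tfrac12+\operatorname{Re}\lambda_1(z),
\tag{3.1}
$$

where the eigenvalues $\lambda_1,\dots,\lambda_p$ of $A(z)$ are listed with multiplicity by increasing real part. The regime is subcritical if $m>0$ and spectrally supercritical if $m<0$.

The *financial model* of Rodríguez Domínguez (2026) has $A=cQ^{-1}K$, with conditional risk $Q$, cross-impact $K$, and capacity $c>0$. Its primitive vector is $(\operatorname{vech}Q,\operatorname{vec}K,c)$, so $n=p(p+1)/2+p^2+1$.

In the *Gaussian experiment*, $\widehat\vartheta\sim N(\vartheta,\Sigma/T)$ with a known, possibly singular, covariance. Draw $Y_0,\dots,Y_{2B}$ from $N(0,\Sigma/T)$, independently of each other and of the data. Set

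$$
Z=\widehat\vartheta+iY_0,\qquad G_b=Y_{2b-1}+iY_{2b},\qquad
\Delta_b=\{Z+tG_b:t\in\mathbb C,\ |t|\le1\}.
\tag{3.2}
$$

Write $\Delta=\bigcup_{b=1}^B\Delta_b$ and $\alpha=1/(B+1)$.

The covariance is needed only to generate the draws. If $\widehat\vartheta$ is the mean of $2B+2$ independent and identically distributed Gaussian vectors, their orthonormal contrasts, divided by $\sqrt{2B+2}$, can serve as the $Y_j$. Theorems 1 and 2 then hold with a completely unknown covariance.

### 3.2 The disc test

An upper semicontinuous function is plurisubharmonic (psh) if it is subharmonic on every complex line. An open set is pseudoconvex if it carries a psh function whose sublevel sets are relatively compact in it. Such a function is called an exhaustion. The set need not be connected.

**Theorem 1 (validity and its exact scope).** Let $\Omega\subset\mathbb C^n$ be open.

(a) If $\Omega$ is pseudoconvex and $\vartheta\notin\Omega$, then in the Gaussian experiment

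$$
P\{\Delta\subset\Omega\}\le\frac1{B+1}.
\tag{3.3}
$$

More generally, for $0\le k<B$, the probability that at most $k$ discs leave $\Omega$ is at most $(k+1)/(B+1)$. Equality holds if $\Sigma\succ0$ and $\Omega$ is the complement of a complex hyperplane through $\vartheta$.

(b) If $\Omega$ is not pseudoconvex, then for every $B$ and $\varepsilon>0$ there is a polynomial map $\Phi:\mathbb C^2\to\mathbb C^n$ such that $\Phi(0)\notin\Omega$ and, in the experiment $\widehat\vartheta\sim N(0,I_2)$,

$$
P\{\Phi(\Delta)\subset\Omega\}>1-\varepsilon .
$$

Polynomial preimages of pseudoconvex sets are pseudoconvex. The test is therefore valid under every polynomial parametrization exactly when the set is pseudoconvex. Appendix A proves both parts.

Real resampling has no comparable guarantee. For a real matrix $M$ with at least as many rows as columns, consider

$$
A=-\tfrac12I+\begin{pmatrix}0&M'\\-M&I\end{pmatrix}.
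\tag{3.4}
$$

The block matrix has as eigenvalues the roots of $\lambda^2-\lambda+\sigma^2$, for each singular value $\sigma$ of $M$, and any remaining eigenvalues equal one. Thus $m>0$ if $M$ is injective and $m=0$ otherwise. Let $M$ be the column $\vartheta$, with true value zero. Every real bootstrap draw with a density is almost surely subcritical, although the truth is on the boundary.

### 3.3 From discs to regime and capacity decisions

If $\Delta\subset D$, let

$$
\mathcal S=\{\tfrac12+\operatorname{Re}\lambda_j(z):z\in\Delta,\ 1\le j\le p\}.
\tag{3.5}
$$

This is a union of at most $p$ compact intervals. Denote its leftmost component by $[L,U]$. If $\Delta\not\subset D$, set $\mathcal S=\mathbb R$, $L=-\infty$, and $U=+\infty$. The decision is $\mathrm{UNR}$ (unresolved) if $0\in\mathcal S$, $\mathrm{SUB}$ if $L>0$, and $\mathrm{SUP}$ otherwise.

For the financial model, define the destabilizing intensity

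$$
d=\max\{0,-\min\operatorname{Re}\operatorname{spec}(Q^{-1}K)\}.
$$

Put $\bar d=\max_\Delta d$, with $\bar d=+\infty$ if $\Delta\not\subset D$. For a buffer $\eta\in(0,1)$, an overshoot allowance $\rho\ge0$, and finite desired capacity, the rule of Rodríguez Domínguez (2026) becomes

$$
a_{\rm plan}=\min\left\{a_{\rm des},\ \frac{1-\eta}{2(1+\rho)\bar d}\right\}.
\tag{3.6}
$$

**Theorem 2 (certified decisions).** In the Gaussian experiment, the following hold for all $p$, $n$, $\Sigma$, and $\vartheta\in D$.

(a) The probability of declaring $\mathrm{SUB}$ when $m(\vartheta)\le0$ or $\mathrm{SUP}$ when $m(\vartheta)\ge0$ is at most $\alpha$. This constant cannot be lowered over the class (3.1).

(b) Fix an open set $R\subset\mathbb C$. Report the number of eigenvalues of $A(Z)$ in $R$ whenever $\Delta\subset D$ and no $A(z)$ with $z\in\Delta$ has an eigenvalue on $\partial R$. The probability of reporting a number different from that of $A(\vartheta)$ is at most $\alpha$.

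(c) $P\{L>m(\vartheta)\}\le\alpha$ and $P\{U<m(\vartheta)\}\le p\alpha$.

(d) In the financial model, suppose realized capacity lies in $[0,(1+\rho)a_{\rm plan}]$ and $(Q,K)$ does not change. The future margin is then at least $\eta/2$ with probability at least $1-\alpha$.

The dimension enters only the bound for the upper endpoint $U$, which neither the classifier nor the capacity rule uses. Appendix B gives the proof.

### 3.4 Resolution and interval length

A rule that always abstains also controls error, so precision must be established separately. Consider the financial model in the Gaussian experiment, with $B$ fixed and $p$ allowed to grow with $T$. Matrix norms are operator norms.

**R1.** The quantities $\|Q\|,\|Q^{-1}\|,\|K\|,c,c^{-1},\|\Sigma\|,\|\Sigma^{-1}\|$ are bounded uniformly in $T$.

Let $\beta=\min_{\omega\in\mathbb R}\sigma_{\min}\{A(\vartheta)+(\tfrac12-i\omega)I\}$. For a subcritical operator, this is the complex stability radius of Hinrichsen and Pritchard (1986).

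**Proposition 3 (resolution).** Under R1, if $T\beta^2/p\to\infty$, the correct regime is declared with probability tending to one, whatever the Jordan structure. Conversely, for every bounded positive sequence $\beta$ with $T\beta^2/p\to0$, there are subcritical models with that radius, satisfying R1, at which every classifier of level $\alpha$ declares $\mathrm{SUB}$ with probability at most $\alpha+o(1)$.

At regular points, almost the whole cost of uniformity can be removed. A normal quantile handles the linear part of the margin, and the discs certify only the remainder. For the general operator (3.1), let

$$
V_j=\{z\in D:\operatorname{Re}\lambda_j<\operatorname{Re}\lambda_{j+1}\},\qquad V_p=D,
$$

and define

$$
\begin{aligned}
W_1&=V_1,& h_1&=\tfrac12+\lambda_1,\\
W_2&=\{z\in V_2:\operatorname{Re}[(\lambda_1-\lambda_2)^2]<0\},& h_2&=\tfrac12+\tfrac12(\lambda_1+\lambda_2),
\end{aligned}
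$$

with $W_2$ empty if $p=1$. The real points of $W_1$ have a separated simple real active root. Those of $W_2$ have a separated simple conjugate pair. These two real sets are disjoint, and $h_j=m$ on the real points of $W_j$.

Fix $\varepsilon>0$ and $\gamma\in(0,1)$. With a further draw $Y_*\sim N(0,\Sigma/T)$, form the independent estimates

$$
\vartheta^\circ=\widehat\vartheta-Y_*/\varepsilon,\qquad
\widetilde\vartheta=\widehat\vartheta+\varepsilon Y_* .
$$

Build $\Delta$ from $\widetilde\vartheta$, using its covariance $(1+\varepsilon^2)\Sigma/T$. If $W_j$ contains both $\vartheta^\circ$ and $\Delta$, put $\ell=\nabla h_j(\vartheta^\circ)\in\mathbb R^n$ and $r(z)=h_j(z)-\ell'z$, and report the interval

$$
\mathcal I=\ell'\widetilde\vartheta+\operatorname{Re}r(\Delta)
+z_{1-\gamma/2}\sqrt{(1+\varepsilon^2)\,\ell'\Sigma\ell/T}\;[-1,1].
\tag{3.7}
$$

Otherwise report $\mathcal I=\mathbb R$. Here $z_{1-\gamma/2}$ is the standard normal quantile.

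For the length statement, write $\|(Q,K,c)\|_*=\|Q\|+\|K\|+|c|$.

**R2.** For a fixed $\tau_0>0$ and some $j\in\{1,2\}$, the complex ball $\|z-\vartheta\|_*<\tau_0$ lies in $W_j$.

R2 holds at every fixed real point of $W_1\cup W_2$. In growing dimension, it follows from R1 and the Bauer–Fike theorem if the eigenvector condition number is bounded and the real-part gap is bounded away from zero. For an active pair, the imaginary part must also be bounded away from zero.

**Theorem 4 (uniform coverage at nearly the delta length).**

(a) In the Gaussian experiment, $P\{m(\vartheta)\in\mathcal I\}\ge1-\gamma-\alpha$ for all $p$, $n$, $\Sigma$, and $\vartheta\in D$.

(b) In the financial model, suppose also that R1 and R2 hold and $p=o(T)$. With $s^2=\nabla m(\vartheta)'\Sigma\nabla m(\vartheta)/T$,

$$
\frac{|\mathcal I|}{2z_{1-\gamma/2}\,s}\overset P\longrightarrow\sqrt{1+\varepsilon^2}.
\tag{3.8}
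$$

Under the same conditions, the projection of the Wald ellipsoid has length at least a constant times $\min(p,\sqrt T)\,s$, with probability tending to one.

For fixed total error $\gamma+\alpha$, a small $\varepsilon$ and a large $B$ bring the length within any prescribed factor above one of the oracle delta interval. The number of primitives may be nearly $T^2$. Near a collision, $\mathcal I$ may be the whole line. It can then be intersected with $[L,U]$, at the price of adding the error bounds. Appendix C proves Proposition 3 and Theorem 4.

### 3.5 Dependent data and weak instruments

Let $n$ be fixed, and let $\mathcal P_T$ be classes of laws satisfying the following condition.

**U.** For every sequence $P_T\in\mathcal P_T$, each subsequence has a further subsequence on which $\sqrt T\{\widehat\vartheta-\vartheta(P_T)\}\Rightarrow N(0,\Sigma)$ and $\widehat\Sigma\to\Sigma$ in probability, for some $\Sigma\succ0$.

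Theorem 1 of Rodríguez Domínguez (2026) gives U for $(Q,K,c)$ under the mixing, moment, and identification conditions A1–A6 of that paper. Use $\widehat\Sigma$ in place of $\Sigma$, and abstain if it is not positive definite.

**Theorem 5 (uniform asymptotic validity).** Assume U.

(a) For all $P_T\in\mathcal P_T$ and all pseudoconvex sets $\Omega_T$ not containing $\vartheta(P_T)$,

$$
\limsup_{T\to\infty}P_T\{\Delta\subset\Omega_T\}\le\alpha .
$$

Hence the error bounds of Theorem 2 hold asymptotically, uniformly over $\mathcal P_T$.

(b) Before constructing $\mathcal I$, add an independent $N(0,\varepsilon^2\widehat\Sigma/T)$ draw to $\widehat\vartheta$ and multiply $\widehat\Sigma$ by $1+\varepsilon^2$. The coverage in Theorem 4(a) then holds asymptotically and uniformly. At a fixed regular point of the financial model with a fixed limiting covariance, (3.8) holds with limit $1+\varepsilon^2$.

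Appendix D gives the proof.

Weak instruments require only a change of primitives. In the just-identified model, $K=M_{YW}M_{XW}^{-1}$, where $M_{YW}$ and $M_{XW}$ are the residual covariances of price changes and flows with the instruments. The operator is similar to

$$
(QM_{XW})^{-1}\,cM_{YW},
$$

which has the form (3.1) in $(Q,M_{YW},M_{XW},c)$. For this vector, U is a limit theorem for sample moments and requires no lower bound on $\sigma_{\min}(M_{XW})$. When it holds, Theorem 5 applies at every instrument strength. If $M_{XW}$ is singular, taking $\Omega_T=D$ shows that the procedure abstains and plans zero capacity with asymptotic probability at least $1-\alpha$.

## 4. Computational guarantees and limits

Each disc has two real coordinates, however many primitives are estimated.

**Proposition 6 (polynomial-time certification).** Suppose the entries of $A_0$ and $A_1$ have bounded degree and rational coefficients, and the real and imaginary parts of $Z$ and the $G_b$ are rational. The decision and the numbers $L$, $U$, and $\bar d$ can be computed exactly in time polynomial in $p$, $n$, $B$, and the input bit length.

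Complex perturbations can destabilize an operator that no real perturbation destabilizes. The disc rule may therefore abstain where exact projection would resolve. Robust stability is known to be NP-hard (Nemirovskii, 1993), and the next result shows that allowing statistical error does not remove the obstacle.

**Proposition 7 (computational abstention is unavoidable).** Consider the Gaussian experiment with affine operators, rational coefficients, and rational covariance. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time rule has both of these properties:

1. It declares $\mathrm{SUB}$ with probability at most $1/4$ whenever $m(\vartheta)\le0$.
2. It declares $\mathrm{SUB}$ with probability at least $3/4$ whenever $m>0$ on all of $\mathbb R^n$.

Exact Wald projection has both properties. Appendix E proves the two propositions.

Other limits should be kept in view. The output is randomized, so the draws must not be repeated until a preferred answer appears. Each guarantee holds on its own event, and joint statements require adding error bounds. Growing dimension is covered only for Gaussian errors. Proposition 6 is a complexity bound, and no numerical study is reported.

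## 5. Conclusion

Uniform inference at a spectral boundary does not require a confidence region for the inputs. With Gaussian errors, $B$ random complex discs control wrong regime declarations at the sharp level $1/(B+1)$, regardless of dimension, covariance, or eigenvalue collisions. Pseudoconvexity is exactly the property that makes the test valid under every polynomial parametrization. At well-conditioned regular points, the resulting uniform interval can be made almost as short as the pointwise one.

A financial application must still justify instrument exclusion, the units of capacity, and constancy of the inputs over the action horizon.

## Appendix A. The disc test

A standard complex Gaussian vector $\zeta$ has independent $N(0,I)$ real and imaginary parts. Each coordinate satisfies $P\{|\zeta_1|>x\}=e^{-x^2/2}$. Write $\delta(w)=\operatorname{dist}(w,\mathbb C^n\setminus\Omega)$. Three classical results are used.

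**F1** (Hartogs–Oka; Demailly, 2012, Theorem I.7.2). If $\Omega\ne\mathbb C^n$ is pseudoconvex, then $-\log\delta$ is psh on $\Omega$. Moreover, $-\log R(w,y)$ is psh on $\Omega\times\mathbb C^n$, where

$$
R(w,y)=\sup\{R:w+ty\in\Omega\text{ for all }|t|<R\}.
$$

**F2** (Pólya; Ransford, 1995, Theorem 5.3.5). A compact set $C\subset\mathbb C$ has area at most $\pi(\operatorname{cap}C)^2$, where cap denotes logarithmic capacity.

**F3** (Hörmander, 1994, Theorem 4.1.25). If an open set $\Omega$ is not pseudoconvex, there are $z_0\in\partial\Omega$, a real-valued quadratic polynomial $q$, and a vector $v$ with the following properties: $q(z_0)=0$, $\partial q(z_0)\ne0$, $\partial q(z_0)v=0$, the Levi form of $q$ is negative at $v$, and all points near $z_0$ with $q<0$ lie in $\Omega$.

The preimage of a pseudoconvex set under an entire map is pseudoconvex. To see this, compose a nonnegative exhaustion with the map and add $|w|^2$.

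### Lemma A1: distance travelled by the noise

If $\Omega$ is pseudoconvex and $0\notin\Omega$, then $P\{\delta(\zeta)>x\}\le e^{-x^2/2}$ for all $x\ge0$.

**Proof.** Let $\psi$ be smooth, even, and nondecreasing on $[0,\infty)$, with bounded first and second derivatives. Put $\mathcal L\psi(x)=\psi''(x)+\psi'(x)/x$, so that $\mathcal L\psi(0)=2\psi''(0)\ge0$. The first step is to show that

$$
-\int_{\mathbb C^n}\nabla[\psi(\delta)]\cdot\nabla\varphi
\le\int_{\mathbb C^n}(\mathcal L\psi)(\delta)\,\varphi
\tag{A.1}
$$

for smooth, compactly supported $\varphi\ge0$.

The function $\delta$ is Lipschitz, with $|\nabla\delta|=1$ almost everywhere in $\Omega$. By F1, $\log\delta$ is superharmonic there. Thus $\int\delta^{-1}\nabla\delta\cdot\nabla\phi\ge0$ for every Lipschitz $\phi\ge0$ with compact support in $\Omega$.

Let $\chi$ be a smooth nondecreasing function equal to zero on $[0,1]$ and one on $[2,\infty)$. The choice $\phi=\varphi\,\delta\,\psi'(\delta)\chi(\delta/\epsilon)$ gives

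$$
0\le\int\chi(\delta/\epsilon)\bigl\{\nabla[\psi(\delta)]\cdot\nabla\varphi+(\mathcal L\psi)(\delta)\varphi\bigr\}
+\int\varphi\,\frac{\psi'(\delta)}{\epsilon}\,\chi'(\delta/\epsilon).
$$

Since $\psi'(x)=O(x)$, the last integrand is bounded by a constant times $\varphi\,\mathbf 1\{\epsilon\le\delta\le2\epsilon\}$. Its integral vanishes as $\epsilon\to0$. This proves (A.1) with both integrals over $\Omega$. Outside $\Omega$, the left integrand vanishes and the right integrand is nonnegative, so (A.1) follows. Truncation extends it to Gaussian densities $\varphi$.

Now let $f$ be smooth and nondecreasing on $[0,\infty)$, and constant near zero and near infinity. For $0\le s\le1$, define

$$
\psi_s(x)=\mathbb E f\bigl(|x+\sqrt{1-s}\,\zeta_1|\bigr).
$$

This is the radial profile of a planar heat flow, so $\partial_s\psi_s=-\tfrac12\mathcal L\psi_s$. It is nondecreasing for $x\ge0$, because a noncentral chi-square law increases stochastically with its noncentrality. Hence (A.1) applies to $\psi_s$.

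Let $\varphi_s$ be the density of $\sqrt s\,\zeta$, and set $J(s)=\int\psi_s(\delta)\varphi_s$. The heat equation for $\varphi_s$ and (A.1) give

$$
J'(s)=-\tfrac12\int(\mathcal L\psi_s)(\delta)\,\varphi_s-\tfrac12\int\nabla[\psi_s(\delta)]\cdot\nabla\varphi_s\le0 .
$$

Because $\delta(0)=0$, it follows that

$$
\mathbb Ef(\delta(\zeta))=J(1)\le J(0+)=\mathbb Ef(|\zeta_1|).
$$

Let $f$ increase to the indicator of $(x,\infty)$. $\square$

### Lemma A2: detection of a nearby boundary

If $\Omega\ne\mathbb C^n$ is pseudoconvex and $w\in\mathbb C^n$, then

$$
P\{w+t\zeta\notin\Omega\text{ for some }|t|\le1\}\ge e^{-\delta(w)^2/2}.
$$

**Proof.** The claim is immediate if $w\notin\Omega$. Otherwise write $\delta=\delta(w)$, and choose a unit vector $e$ with $w+\delta e\notin\Omega$. By F1, $u(y)=-\log R(w,y)$ is psh. It satisfies

$$
u(ty)=u(y)+\log|t|,\qquad u(e)=-\log\delta .
$$

The closed unit disc in direction $y$ lies in $\Omega$ exactly when $u(y)<0$.

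Decompose $\zeta=\zeta_1e+y$ with $y\perp e$, and condition on $y$. The function $v(a)=u(ae+y)$ is subharmonic on $\mathbb C$, and $v(a)-\log|a|=u(e+y/a)$. A subharmonic function equals its upper limit over punctured neighborhoods. Applying this to $t\mapsto u(e+ty)$ at zero gives

$$
\limsup_{a\to\infty}\{v(a)-\log|a|\}=-\log\delta .
\tag{A.2}
$$

Let $C$ be a compact subset of the open set $\{v<0\}$ with positive area. Let $g$ be the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus C$. Then $g\ge0$ and

$$
g(a)=\log|a|-\log\operatorname{cap}C+o(1)\qquad(a\to\infty).
$$

The difference $v-g$ is subharmonic on that component. It is bounded above near infinity and has nonpositive upper limit at every finite boundary point. The singularity at infinity is therefore removable, and the maximum principle gives $v\le g$. By (A.2), $\operatorname{cap}C\le\delta$.

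By F2 and inner regularity, $\{v<0\}$ has area at most $\pi\delta^2$. Among planar sets of a given area, the centered disc has the largest Gaussian measure. Thus $P\{v(\zeta_1)<0\mid y\}\le1-e^{-\delta^2/2}$. Average over $y$. $\square$

### Proof of Theorem 1(a)

Pull $\Omega$ back by $w\mapsto\vartheta+(\Sigma/T)^{1/2}w$. It then suffices to take $\vartheta=0$, with $Z,G_1,\dots,G_B$ independent standard complex Gaussian vectors.

Given $Z$, the number $N$ of discs leaving $\Omega$ is binomial, with some success probability $\pi(Z)$. Lemma A2 gives $\pi(Z)\ge e^{-\delta(Z)^2/2}$. Lemma A1 then gives $P\{\pi(Z)<u\}\le u$ for $0<u<1$.

The function $F(u)=P\{\mathrm{Bin}(B,u)\le k\}$ decreases to $F(1)=0$. Therefore

$$
P\{N\le k\}=\int_0^1P\{\pi(Z)<u\}\,\{-F'(u)\}\,du
\le\int_0^1F(u)\,du=\frac{k+1}{B+1}.
\tag{A.3}
$$

If $\Omega=\{z:a'z\ne0\}$, disc $b$ leaves $\Omega$ exactly when $|a'G_b|\ge|a'Z|$. These $B+1$ moduli are independent with a common continuous law, so $N$ is uniform on $\{0,\dots,B\}$. $\square$

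### Proof of Theorem 1(b)

Take $z_0,q,v$ from F3. Scale $v$ so that its Levi form is $-1$, and choose $e$ with $2\,\partial q(z_0)e=1$. For some $a\in\mathbb C$,

$$
q(z_0+tv+we)=\operatorname{Re}(w+at^2)-|t|^2+O(|w||t|+|w|^2).
$$

For a polynomial $f$ with $f(0)=0$ and constants $\kappa,\sigma>0$, define

$$
\Phi(x_1,x_2)=z_0+\sigma x_1v+\sigma^2\{\kappa f(x_2)-ax_1^2\}e .
$$

Then $\Phi(0)=z_0\notin\Omega$. Uniformly on compact sets, as $\sigma\to0$,

$$
\Phi\to z_0,\qquad \sigma^{-2}q(\Phi(x))\to\kappa\operatorname{Re}f(x_2)-|x_1|^2 .
\tag{A.4}
$$

Almost surely, the line containing $\Delta_b$ meets $\{x_1=0\}$ at a single point $(0,w_b)$, and $w_b$ has a density. For large $R$, with probability greater than $1-\varepsilon$, all the $w_b$ lie in

$$
C=\{w:|w|\le R,\ \operatorname{dist}(w,[0,\infty))\ge1/R\}.
$$

The compact set $C\cup\{0\}$ has connected complement. Runge's theorem gives a polynomial $f$ with $f(0)=0$ and $\operatorname{Re}f<0$ on $C$.

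On the preceding event, $\operatorname{Re}f(x_2)<0$ on $\Delta\cap\{x_1=0\}$. By compactness, the last function in (A.4) is negative on all of $\Delta$ for every sufficiently small $\kappa$. Fix a deterministic $\kappa$ for which this has probability greater than $1-\varepsilon$. By (A.4) and F3, a sufficiently small deterministic $\sigma$ gives $P\{\Phi(\Delta)\subset\Omega\}>1-\varepsilon$. $\square$

## Appendix B. Spectral regimes and certified decisions

The following rule produces pseudoconvex sets. Let $V$ be pseudoconvex and $V'\subset V$ open. Suppose a psh function $u\ge0$ on $V'$ tends to infinity at every point of $V\cap\partial V'$. Adding $u$ to a nonnegative exhaustion of $V$ shows that $V'$ is pseudoconvex. In particular, the rule covers:

- unions of components of $V$, with $u=0$;
- the set $\{f\ne0\}$ for holomorphic $f$, with $u=1/|f|$;
- the set $\{v<a\}$ for continuous psh $v$, with $u=1/(a-v)$.

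Thus $D$ is pseudoconvex. Write $\operatorname{spr}$ for spectral radius. By Vesentini's theorem (Ransford, 1995, Theorem 6.4.2), $\log\operatorname{spr}M(z)$ is psh whenever the matrix function $M$ is holomorphic. So is $\operatorname{spr}M(z)$.

### Lemma B1: pseudoconvex spectral sets

(i) The functions $-m$ and $d$ are continuous and psh on $D$.

(ii) For closed $\Gamma\subset\mathbb C$, the set $H_\Gamma=\{z\in D:\operatorname{spec}A(z)\cap\Gamma=\varnothing\}$ is pseudoconvex.

(iii) Each $V_j$ is pseudoconvex, and $\operatorname{Re}\lambda_j$ is psh on it. Each $W_j$ is pseudoconvex, and $h_j$ is holomorphic on it.

**Proof.** The ordered real parts are continuous. Part (i) follows from $-\operatorname{Re}\lambda_1=\log\operatorname{spr}(e^{-A})$ and the same identity for $Q^{-1}K$.

For (ii), assume $\Gamma$ is nonempty. On $H_\Gamma$,

$$
\frac1{\operatorname{dist}(\operatorname{spec}A,\Gamma)}=\sup_{\mu\in\Gamma}\operatorname{spr}\{(A-\mu I)^{-1}\}.
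$$

This is a continuous supremum of psh functions, hence psh. It diverges at $D\cap\partial H_\Gamma$, so the rule applies.

For (iii), the Riesz projection $\Pi$ onto the first $j$ eigenvalues is holomorphic on $V_j$. Therefore

$$
\operatorname{Re}\lambda_j=\log\operatorname{spr}(\Pi e^A),\qquad
-\operatorname{Re}\lambda_{j+1}=\log\operatorname{spr}\{(I-\Pi)e^{-A}\}\quad(j<p)
$$

are psh there. For $j<p$, the reciprocal of the gap $\operatorname{Re}(\lambda_{j+1}-\lambda_j)$ is consequently psh, and it diverges at $D\cap\partial V_j$. Finally, $h_j=\tfrac12+\operatorname{tr}(\Pi A)/j$. On $V_2$, the function $(\lambda_1-\lambda_2)^2=2\operatorname{tr}(\Pi A^2)-\{\operatorname{tr}(\Pi A)\}^2$ is holomorphic, so $W_2$ is a sublevel set of a continuous psh function. $\square$

### Proof of Theorem 2

Let $H=H_{\partial R}$. The number $\nu(z)$ of eigenvalues in $R$ is locally constant on $H$. Put $\Omega=H$ if $\vartheta\notin H$, and otherwise put

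$$
\Omega=\{z\in H:\nu(z)\ne\nu(\vartheta)\}.
$$

In both cases, $\Omega$ is a union of components of $H$ that omits $\vartheta$. Since $\Delta$ is connected and contains $Z$, a wrong count implies $\Delta\subset\Omega$. Theorem 1 gives (b).

With $R=\{\operatorname{Re}\lambda<-\tfrac12\}$, a wrong regime declaration also implies $\Delta\subset\Omega$. This proves the bound in (a).

For sharpness, take $p=n=1$, $A(z)=-\epsilon/z$, $\vartheta=\epsilon$, and $\Sigma/T=1$. Then $m(\vartheta)=-\tfrac12$, whereas $m(z)>0$ for $|z-\vartheta|>3\epsilon$. The law of $\Delta-\vartheta$ does not depend on $\epsilon$, and this compact set misses zero with probability $\alpha$. Hence the probability of $\mathrm{SUB}$ tends to $\alpha$ as $\epsilon\downarrow0$.

For (c), $L>m(\vartheta)$ implies $\Delta\subset\{z\in D:m(z)>m(\vartheta)\}$, a pseudoconvex set that omits $\vartheta$. Suppose instead that $U<m(\vartheta)$. By connectedness, the number $j$ of shifted real parts in $[L,U]$ is constant on $\Delta$. Hence

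$$
\Delta\subset\{z\in V_j:\tfrac12+\operatorname{Re}\lambda_j(z)<m(\vartheta)\}
$$

for some $j$. Each of these $p$ sets is pseudoconvex and omits $\vartheta$. A union bound completes (c).

For (d), apply Theorem 1 to $\{z\in D:d(z)<d(\vartheta)\}$. With probability at least $1-\alpha$, $\bar d\ge d(\vartheta)$. On this event, realized capacity $a$ satisfies $a\,d(\vartheta)\le(1-\eta)/2$. The future margin is at least $\tfrac12-a\,d(\vartheta)\ge\eta/2$. $\square$

## Appendix C. Resolution and interval length

In the financial model, $\|z\|_*\le2|z|$, where $|z|$ is the Euclidean norm. A centered Gaussian vector $\xi$ with covariance at most $CI/T$ satisfies

$$
\mathbb E\|\xi\|_*=O(\sqrt{p/T}).
\tag{C.1}
$$

Indeed, adding an independent Gaussian vector makes the covariance isotropic and cannot decrease the expected norm. The standard $O(\sqrt p)$ bound for a Gaussian matrix then applies.

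### Proof of Proposition 3

Under R1, $\beta$ is bounded, so $T\beta^2/p\to\infty$ implies $p=o(T)$. The map $A$ is uniformly Lipschitz from $\|\cdot\|_*$ to the operator norm on a fixed ball about $\vartheta$. By (C.1), with probability tending to one, $\Delta$ lies in a ball about $\vartheta$ on which $\|A(z)-A(\vartheta)\|<\beta$. No eigenvalue reaches the boundary line on that ball, so the decision is resolved and correct.

The converse is the usual second-moment argument for a rank-one spike. Take $Q=I$, $c=1$, $\Sigma=I$, and $K=(\beta-\tfrac12)I$. For $v$ uniform on $\{\pm p^{-1/2}\}^p$, every matrix $K-2\beta vv'$ is supercritical. With $\tilde v$ an independent copy of $v$, the likelihood ratio of this mixture has second moment

$$
\mathbb E\exp\{4T\beta^2(v'\tilde v)^2\}\le(1-8T\beta^2/p)^{-1/2}\to1 .
$$

The inequality holds because the even moments of $\sqrt p\,v'\tilde v$ are at most those of a standard normal variable. The total variation distance between the mixture and the subcritical law therefore vanishes. Under the mixture, $\mathrm{SUB}$ has probability at most $\alpha$. $\square$

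### Proof of Theorem 4(a)

Condition on $\vartheta^\circ$, which is independent of $\widetilde\vartheta$. If $\vartheta^\circ\notin W_1\cup W_2$, then $\mathcal I=\mathbb R$. Otherwise $j$, $\ell$, and $r$ are fixed. Let $\Omega=W_j$ if $\vartheta\notin W_j$, and let $\Omega=\{z\in W_j:r(z)\ne r(\vartheta)\}$ if $\vartheta\in W_j$. Theorem 1 gives $P\{\Delta\subset\Omega\}\le\alpha$.

Outside that event, either $\mathcal I=\mathbb R$, or $\vartheta\in W_j$ and $r(\vartheta)\in r(\Delta)$. In the second case, $r(\vartheta)$ is real and $m(\vartheta)=\ell'\vartheta+r(\vartheta)$. Noncoverage then requires $|\ell'(\widetilde\vartheta-\vartheta)|$ to exceed the normal half-width in (3.7). This has probability at most $\gamma$. $\square$

### Proof of Theorem 4(b)

Constants below depend only on R1, $\tau_0$, and $\varepsilon$. Reduce $\tau_0$ so that $\|A\|$, and hence $h=h_j$, is uniformly bounded on the ball in R2. Cauchy's estimates bound the first two derivatives of $h$, as multilinear forms for $\|\cdot\|_*$, on the ball of half the radius. There,

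$$
|\nabla h(z)|\le C,\qquad |\nabla h(z)-\nabla h(w)|\le C\|z-w\|_* .
\tag{C.2}
$$

At $\vartheta$, the derivative in a cross-impact direction $H_K$ is $c\operatorname{tr}(\Pi Q^{-1}H_K)/j$. Since $\|\Pi\|\ge1$, this gives $|\nabla h(\vartheta)|\ge c/(2\|Q\|)$. Hence $s$ has exact order $T^{-1/2}$.

Choose $\tau\to0$ with $\tau\sqrt{T/p}\to\infty$, and let $\mathcal B=\{\xi\in\mathbb C^n:\|\xi\|_*<\tau\}$. By (C.1), with probability tending to one, $\vartheta+\mathcal B$ contains $\vartheta^\circ$ and all the doubled discs $\{Z+tG_b:|t|\le2\}$. Condition on a value of $\vartheta^\circ$ in this set. By (C.2), $|\nabla r|\le C\tau$ on $\vartheta+\mathcal B$.

For fixed $b$ and angle $\phi$, the vector $\xi_\phi=Z+2e^{i\phi}G_b-\vartheta$ is Gaussian with covariance of norm $O(1/T)$. Its law and the convex set $\mathcal B$ are both invariant under multiplication by unit complex numbers. Conditionally on $\xi_\phi\in\mathcal B$, the mean of $r(\vartheta+\xi_\phi)$ is therefore $r(\vartheta)$, by the mean value property.

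A Gaussian law with covariance $V$, conditioned on a convex set, satisfies $\operatorname{Var}g\le\|V\|\,\mathbb E|\nabla g|^2$ (Brascamp and Lieb, 1976). Applying this to the real and imaginary parts of $r$ yields

$$
\mathbb E\bigl[\,|r(\vartheta+\xi_\phi)-r(\vartheta)|\,\mathbf 1\{\xi_\phi\in\mathcal B\}\bigr]\le C\tau/\sqrt T .
$$

When the doubled disc lies in $\vartheta+\mathcal B$, Cauchy's formula gives

$$
\max_{\Delta_b}|r-r(\vartheta)|
\le\frac1\pi\int_0^{2\pi}|r(\vartheta+\xi_\phi)-r(\vartheta)|\,\mathbf 1\{\xi_\phi\in\mathcal B\}\,d\phi .
$$

Thus $r(\Delta)$ has diameter $O_P(\tau/\sqrt T)=o_P(s)$. Also $|\ell-\nabla m(\vartheta)|\le C\tau$, so $\ell'\Sigma\ell/(Ts^2)\to1$ in probability. This proves (3.8).

Since $n\ge p^2$, a Wald ellipsoid of fixed confidence level contains a Euclidean ball about $\widehat\vartheta$ with radius of order $p/\sqrt T$. With probability tending to one, $\|\widehat\vartheta-\vartheta\|_*<\tau$. By (C.2), the derivative of $m$ in the direction of $\nabla m(\vartheta)$ is then bounded below on a segment of fixed length through $\widehat\vartheta$. The range of $m$ on the ellipsoid is therefore at least a constant times $\min(1,p/\sqrt T)$. $\square$

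## Appendix D. Estimated covariance

### Proof of Theorem 5

It suffices to argue along a subsequence supplied by U. Write $\vartheta_T=\vartheta(P_T)$.

For (a), let $\delta_T$ be the distance to the complement of $\{w:\vartheta_T+(\Sigma/T)^{1/2}w\in\Omega_T\}$. Put $w_T=(\Sigma/T)^{-1/2}(Z-\vartheta_T)$. Then $w_T\Rightarrow\zeta$, and a Skorokhod representation makes this convergence almost sure. Every $\delta_T$ is 1-Lipschitz, so Lemma A1 implies

$$
\limsup_T P_T\{\delta_T(w_T)>x\}\le e^{-x^2/2}.
$$

Condition on the data and $Y_0$, and apply Lemma A2 in coordinates standardized by $\widehat\Sigma$. The discs leave $\Omega_T$ independently, each with probability

$$
\pi_T\ge\exp\bigl\{-\tfrac12\|\widehat\Sigma^{-1/2}\Sigma^{1/2}\|^2\,\delta_T(w_T)^2\bigr\}.
$$

The matrix norm tends to one in probability. Hence $\limsup_TP_T\{\pi_T<u\}\le u$. The equality in (A.3) and the reverse Fatou lemma give the claim. The error bounds of Theorem 2 were derived only from events of the form $\{\Delta\subset\Omega\}$, so they follow.

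For (b), collect the perturbed estimation error and all later auxiliary draws, each multiplied by $\sqrt T$. Given the data, this vector is Gaussian. Its mean is determined by $\sqrt T(\widehat\vartheta-\vartheta_T)$ and its covariance by $\widehat\Sigma$. In a Skorokhod representation, both converge almost surely, and the limiting covariance is nonsingular.

The conditional laws, and hence their mixtures, converge in total variation. The limit is the law of the inputs in the Gaussian experiment with covariance $(1+\varepsilon^2)\Sigma$. Apart from these inputs, $\mathcal I$ depends on $\widehat\Sigma$ only through $\ell'\widehat\Sigma\ell$. The ratio of this quantity to $\ell'\Sigma\ell$ tends to one uniformly over $\ell\ne0$. Apply Theorem 4 with normal quantiles arbitrarily close to $z_{1-\gamma/2}$. $\square$

## Appendix E. Computation

### Proof of Proposition 6

For each disc, define

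$$
f_b(t,\lambda)=\det\{\lambda A_0(Z+tG_b)-A_1(Z+tG_b)\}.
$$

This polynomial has degree $O(p)$, and interpolation computes its coefficients in polynomial time. The inclusion $\Delta_b\subset D$ holds exactly when the coefficient of $\lambda^p$ has no zero in $|t|\le1$. If every disc lies in $D$, then

$$
\mathcal S=\bigcup_b\{x\in\mathbb R:\ f_b(t,x-\tfrac12+i\omega)=0\text{ for some }|t|\le1,\ \omega\in\mathbb R\}.
$$

These conditions involve at most four real variables. For a fixed number of variables, real quantifier elimination takes time polynomial in the number, degree, and bit length of the polynomials (Collins, 1975). It returns $\mathcal S$ with algebraic endpoints, from which the decision, $L$, and $U$ are read. The same calculation for $Q^{-1}K$ gives $\bar d$. $\square$

### Proof of Proposition 7

PARTITION asks whether given integers $a_1,\dots,a_n$ admit a signed sum equal to zero. It is NP-complete. Let $M(\vartheta)$ be the coefficient matrix of the following linear system in $x_0,\dots,x_n$:

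$$
x_i=\vartheta_ix_0,\qquad \vartheta_ix_i=x_0\quad(1\le i\le n),\qquad \sum_{i=1}^n a_ix_i=0 .
$$

A nonzero solution exists exactly when $\vartheta\in\{\pm1\}^n$ and $\sum_ia_i\vartheta_i=0$. Insert $M(\vartheta)$ in (3.4), which gives an affine operator. If no partition exists, then $m>0$ on $\mathbb R^n$. Otherwise $m(\vartheta^*)=0$ at some sign vector $\vartheta^*$.

Take $\Sigma/T=100nI$, and run the rule on a draw from $N(0,100nI)$. This law is within $0.04$ in total variation of $N(\vartheta^*,100nI)$ for any sign vector. The probability of $\mathrm{SUB}$ is thus at least $0.75$ if no partition exists and at most $0.29$ if one does.

A polynomial-time rule reads only polynomially many digits of the draw, and these can be sampled in polynomial time with negligible total variation error. The rule therefore places PARTITION in BPP. $\square$
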